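# Approximating the Average Age in Preemptive Networks with Exponential and Deterministic Links is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasser, Issa and Abou-Faycal showed that the age of information (AoI) in a preemptive network with exponential service times is distributed as a shortest-path length, so that its average is easy to estimate. They asked for an extension to service times with memory. We show that no comparably efficient extension exists unless BPP = PSPACE. For acyclic networks with a Poisson source, exponential and deterministic links, and parameters written in binary, it is PSPACE-complete to distinguish an average age of at most $r^2$ from one of at least $2^r$. The resulting inapproximability factor is doubly exponential in a power of the input length. The deterministic links may be replaced by shifted exponential links with any fixed positive rational ratio of shift to mean, however small. More generally, hardness holds when exponential links are mixed with scaled copies of any fixed law that has a positive minimum and at least polynomial mass near it. With polynomially bounded parameters, approximation within a factor exponential in a power of the network size remains NP-hard.

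## I. Introduction

A remote controller acts on data that has crossed a network, and its decisions depend on how old that data is. The age of information (AoI) [1], [2] measures this. If $g(t)$ is the generation time of the freshest update received by time $t$, the age is
$$\Delta(t)=t-g(t),$$
and the average age is the long-run time average of $\Delta(t)$.

For one preemptive server, the age is understood well beyond exponential service [3], [4]. For instance, Poisson arrivals of rate $\lambda$ and a constant service time $d$ give an average age of $e^{\lambda d}/\lambda$ [3].

For arbitrary topologies, the theory of preemptive service rests on memorylessness. With exponential links, Bedewy *et al.* [5] proved that preemption is age-optimal, and Yates [6] found a recursion for the average age. Nasser, Issa and Abou-Faycal [7] then showed that the stationary age at a node is distributed as the age at the source plus a shortest-path distance with independent exponential edge lengths; see also [8]. One run of Dijkstra's algorithm therefore produces an exact sample. In their conclusion, the authors of [7] ask for a characterization of the age under the same policy when service is not memoryless. Work on non-Poisson gossip [9], [10] treats a different model, in which each link has a renewal clock that arriving packets do not restart.

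In this paper, we give a lower bound for the question in [7]. Once some links have a positive minimum service time, under a mild regularity condition, the average age is PSPACE-hard to approximate even within a doubly exponential factor. This holds although every link can be taken within any fixed total variation distance of an exponential link. The reason is that such a link delivers a packet only if no fresher packet follows it closely. This acts as a negation, and we use it to make the network compute.

Queueing networks are known to be hard to control optimally [11], and their stability under a fixed multiclass priority policy can be undecidable [12]. Our networks have no control, one packet class, unit buffers and no cycles. To our knowledge, no hardness result was known for evaluating their average age. We use an idea of Arora, Rabani and Vazirani [13] and of Pudlák [14]: repeatedly combining pairs of independent samples captures polynomial space. Lemma 1 below is a version of their result. Our contribution is to realize such a process using only preemption, with packets that carry nothing but a timestamp.

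## II. Main Result

**Definition 1.** A random variable $S\ge 1$ is *admissible* if there is an integer $c\ge1$ such that
$$\Pr[S\le 1+\eta]\ge \eta^c\qquad\text{for all }0<\eta\le 1/2 .$$
An *$S$-network* is a directed graph $G=(V,E)$ without self loops, with a source $\theta$ of in-degree zero from which every node is reachable. The service law of each edge $e$ is either $\mathrm{Exp}(\mu_e)$ or the law of $d_eS$. The *parameters* $\mu_e,d_e$ are positive rationals written in binary.

The reader may keep in mind the deterministic case $S=1$.

**Model.** We use the policy of [7]. The source generates packets according to a Poisson process, and we choose the time unit so that its rate is 1. We identify a packet with its generation time. Each packet has a service time on each edge, and these times are independent of each other and of the source.

When a node $u$ *accepts* a packet, it starts serving it on all outgoing edges. An edge $(u,v)$ *offers* the packet to $v$ when its service ends, unless $u$ has accepted a fresher packet strictly earlier. The node $v$ accepts an offered packet if it is fresher than the one $v$ holds. Among simultaneous offers, only the freshest counts. The source accepts each packet when it is generated.

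**Notation.** We write $\Delta_v(t)$ for the age at $v$ at time $t$, and $\Delta_v$ for a variable with its stationary law. An "interval of length $\ell$" has the form $(x,x+\ell]$. Implicit constants may depend on $S$. Estimates of the age are written in floating point.

**Theorem 1.** *Fix an admissible $S$. Given an acyclic $S$-network, a node $v$ and an integer $r\ge16$ in binary, it is PSPACE-hard to distinguish between*
$$\mathbf E[\Delta_v]\le r^2\qquad\text{and}\qquad \mathbf E[\Delta_v]\ge 2^r .$$
*Moreover, for some $\gamma>0$, it is PSPACE-hard to approximate $\mathbf E[\Delta_v]$ within a factor $2^{2^{N^\gamma}}$, where $N$ is the input length.*

Section IV-B gives the matching upper bound for deterministic and shifted exponential $S$. Theorem 1 uses exponentially separated time scales, but the problem remains hard without them.

**Theorem 2.** *Fix an admissible $S$. There are $C,\gamma>0$ such that it is NP-hard to approximate $\mathbf E[\Delta_v]$ within a factor $2^{|V|^\gamma}$ in acyclic $S$-networks whose parameters are ratios of integers not exceeding $|V|^C$.*

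Both theorems follow from a simulation result for the following model of computation.

**Definition 2.** A *tree program* of width $w$ and depth $L\ge1$ consists of maps
$$f_1,\dots,f_L:\{0,1\}^w\times\{0,1\}^w\to\{0,1\}^w .$$
Each output coordinate is the OR of a nonempty set of input literals, and $f_1$ ignores its second argument. To run the program, label the leaves of a complete binary tree of depth $L$ with words in $\{0,1\}^w$, and apply $f_k$ at every vertex of height $k$. The output is the first bit at the root.

The program is *rejecting* if its output is always 0. It is *$p$-accepting* if its output is 1 with probability at least $p$ whenever the leaf bits are independent and have means in $[1/4,3/4]$.

**Lemma 1** (after [13], [14]). *From a quantified Boolean formula $\Phi$, one can construct in polynomial time a tree program of depth $L\ge|\Phi|$ that is rejecting if $\Phi$ is false and $3/4$-accepting if $\Phi$ is true.*

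*Proof.* See Appendix A. ∎

**Theorem 3.** *For every admissible $S$ there is a constant $M_0$ with the following property. Given a tree program and an integer $M\ge M_0wL^2$, one can construct in time $M^{O(1)}$ an acyclic $S$-network with at least $M$ nodes, whose parameters are ratios of integers bounded by $M^{O(L)}$. It has a node $y$, with no outgoing edge and no edge from $\theta$, such that for $H=M^{4L+7}$:*

1. *If the program is rejecting, then $y$ accepts no packet generated in $[0,2^M]$, with probability at least $1-2^{-M}$.*
2. *If the program is $p$-accepting, then $\Pr[\Delta_y<H]\ge 0.9p-2^{-M}$.*

Throughout, $M_0$ is a sufficiently large integer. In particular, $150H^2\le 2^M$.

### A. Locality of the age processes

A packet is never affected by older packets. Hence, up to time $x'$, the history of the packets generated in $(x,x']$ depends only on those packets and their service times. Running the source on the whole real line thus defines stationary ergodic age processes.

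**Lemma 2.** *The events $\{\Delta_v(x')<x'-x\}$ associated with disjoint intervals $(x,x']$ are independent. Furthermore, for every $x>0$,*
$$\mathbf E[\Delta_v]\le \frac{x}{\Pr[\Delta_v<x]}\qquad\text{and}\qquad \mathbf E[\Delta_v^2]\le 2\,\mathbf E[\Delta_v]^2 .$$

*Proof.* The event says that, by time $x'$, the node $v$ has accepted a packet generated in $(x,x']$. Locality gives independence, and therefore
$$\Pr[\Delta_v\ge x+x']\le\Pr[\Delta_v\ge x]\,\Pr[\Delta_v\ge x'] .$$
Summing over multiples of $x$ gives the first bound. Integrating over $x,x'>0$ gives the second. ∎

A packet followed by a long enough silence reaches every node, so the first bound shows that $\mathbf E[\Delta_v]$ is finite.

### B. Samplers, timers and gates

The network has levels $k=0,\dots,L$. Level $k$ has time scale $W_k$ and timing tolerance $\delta_k$, where
$$\delta_k=M^{2L+2k+2},\qquad W_k=M^3\delta_k,\qquad \eta=M^{-4},\qquad h=M^2 .$$
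Thus $W_{k-1}=M\delta_k$ and $W_{L+1}=H$. We drop the index $k$ when the level is fixed. We use the same symbol for a node and for the set of packets that it ever accepts.

**Samplers.** A *sampler of rate $\mu$* is a node whose only incoming edge comes from $\theta$ and has law $\mathrm{Exp}(\mu)$. Given the generation times, it contains each packet independently with probability $1-e^{-\mu g}$, where $g$ is the gap to the next generation time. If all gaps around an interval $I$ are at most $h$, then, given the generation times,
$$e^{-\mu(|I|+h)}\le\Pr[\text{the sampler misses }I]\le e^{-\mu(|I|-h)} .\tag{1}$$
These events are conditionally independent for distinct samplers or disjoint intervals.

**Timers.** A *timer of length $d$* from $u$ to $v$ consists of $K=M^2(2/\eta)^c$ two-edge paths from $u$ to $v$, each through a new node. The first edges have the law of $dS$. The second edges have law $\mathrm{Exp}(2M^2/(\eta d))$.

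A packet is *regular* for the timer if its smallest service time on a first edge is at most $(1+\eta/2)d$, and all its service times on second edges are at most $\eta d/2$. By admissibility, regularity fails with probability at most $(K+1)e^{-M^2}$. If $u$ accepts $t$ at time $x$, then:

- **(T1)** The timer never offers $t$ before $x+d$. It offers $t$ only if $u$ accepts no fresher packet before $x+d$.
- **(T2)** If $t$ is regular and is offered at all, its first offer occurs by $x+(1+\eta)d$.
- **(T3)** If $t$ is regular and $u$ holds it until $x+(1+\eta)d$, it is offered.

Property (T1) follows from $S\ge1$. For the other two, note that if any first edge completes, the fastest one does so by $x+(1+\eta/2)d$. No fresher packet can then reach that intermediate node before $x+2d$, so the second edge completes too.

The *nominal age* $a(v)$ is the least total length of the timers on a path from $\theta$ to $v$. By (T1), packets are *never early*: their age on acceptance at $v$ is at least $a(v)$. A packet is *punctual* at $v$ if this age is at most $(1+\eta)a(v)+h$. All nominal delays within a level will be at most $11W$, so punctual packets are late by at most
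$$11\eta W+h\le\delta/4 .\tag{2}$$

**Gates.** Each gate belongs to a level and to a stage $q\in\{1,\dots,5\}$. Put $a=(2q-1)W$. Put $s=W$ if $q=1$, and $s=W/2$ otherwise. A gate has three kinds of input nodes:

- one or more *carriers*, whose union we denote by $A$;
- *inhibitors* $C_i$, each with a *range* $d_i\in[2\delta,W/4]$;
- the *guard* $\Gamma_k$, a sampler of rate $1/\delta$ shared by the whole level.

Each input is joined to a new node, the *hub*, by its own line of $M^4$ timers of equal length. The lengths are chosen so that the input's nominal age plus the length of its line equals
$$a\ \text{ for a carrier},\qquad a+s-d_i\ \text{ for }C_i,\qquad a+s+\delta\ \text{ for the guard}.\tag{3}$$
A timer of length $s$ joins the hub to a new output node, denoted by $\mathrm{Gate}_q(A;(C_i,d_i)_i)$. The output has nominal age $a+s\le 2qW$.

Inputs will be samplers, outputs of earlier stages, or outputs of the preceding level. All lines therefore have positive length, and each of their timers has length at most $11W/M^4\le\delta/4$.

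The idea behind (3) is as follows. An inhibitor packet generated within $d_i$ after a carrier packet preempts it at the hub. The inhibitor packet is in turn preempted by the guard, and the guard packets preempt one another. Only uninhibited carrier packets leave the gate.

### C. The network

Besides its guard, level $k$ has samplers $\Pi_k^0,\Pi_k^1$ and $Q_{k,1},\dots,Q_{k,M^5}$, all of rate $1/W$. For $\sigma\in\{0,1\}$, define
$$X_k^\sigma=\mathrm{Gate}_1(\Pi_k^\sigma;\varnothing),$$
$$Z_k^\sigma=\mathrm{Gate}_2\big(X_k^\sigma;\ (X_k^{1-\sigma},W/4),\ (Z_{k-1}^0,10\delta),\ (Z_{k-1}^1,10\delta)\big).$$
Terms referring to level $-1$ are omitted, here and below.

The packets of $Z_k^\sigma$ will be tree vertices of height $k$. We add nodes $R_{k,1}^\sigma,\dots,R_{k,w}^\sigma$, and define the *word* of $z\in Z_k^\sigma$ to be
$$\omega_k^\sigma(z)=\big(\mathbf 1\{z\in R_{k,i}^\sigma\}\big)_{i\le w}.$$
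At level 0, we take new samplers $\Xi_i^\sigma$ of rate $3/W_0$ and set
$$R_{0,i}^\sigma=\mathrm{Gate}_3\big(Z_0^\sigma;(\Xi_i^\sigma,W_0/4)\big).\tag{4}$$

At level $k\ge1$, we build a *reader* for each $\sigma$ and each input literal of $f_k$. Suppose the literal concerns bit $i$ of argument $\tau\in\{0,1\}$, where $\tau=0$ is the first argument. Set
$$(U,U',o)=\begin{cases}(R_{k-1,i}^\tau,\ Z_{k-1}^\tau,\ -3)&\text{for the positive literal},\\ (Z_{k-1}^\tau,\ R_{k-1,i}^\tau,\ +3)&\text{for the negative literal}.\end{cases}$$
For integers $5\le j\le M^3/5$ and $1\le m\le M^5$, the reader has the gates
$$\begin{aligned}
B_{j,m}&=\mathrm{Gate}_1\big(Q_{k,m};(U,j\delta)\big),\\
P_j&=\mathrm{Gate}_3\big(Z_k^\sigma;(B_{j,m},2\delta)_{m\le M^5}\big),\\
O_j&=\mathrm{Gate}_4\big(P_j;(U',(j+o)\delta)\big).
\end{aligned}$$
Finally, $R_{k,\ell}^\sigma$ is a stage-5 gate without inhibitors. Its carriers are all the nodes $O_j$ of the readers for $\sigma$ and the literals in coordinate $\ell$ of $f_k$.

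Let $y=R_{L,1}^0$. The network is acyclic and satisfies the size and parameter bounds of Theorem 3.

Let $J=[0,2^{M+1}]$. At a given level, call a packet $t$ of a set $C$ *isolated* if $C\cap(t,t+\delta]=\varnothing$. Let $\mathcal G$ be the event that the following hold at every level.

- **(G1)** Every interval of length $h$ in $[0,2^{M+2}]$ contains a generation time. Every packet in $J$ is regular for every timer.
- **(G2)** Every interval of length $W/10$ in $J$ contains an isolated packet of $\Gamma_k$.
- **(G3)** Every interval of length $\delta$ in $J$ contains a packet $b$ of some $Q_{k,m}$ with $Q_{k,m}\cap(b,b+2W]=\varnothing$.
- **(G4)** For each $\sigma$, every interval of length $W_{k+1}/10$ in $J$ contains a packet $t\in\Pi_k^\sigma$ such that $\Pi_k^0\cup\Pi_k^1$ misses $(t,t+2W]$ and $\Pi_{k-1}^0\cup\Pi_{k-1}^1$ misses $(t,t+11\delta]$.

**Lemma 3.** $\Pr[\mathcal G]\ge1-2^{-M}$.

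*Proof.* See Appendix B. ∎

### D. Recursive relations for the words

This subsection is deterministic and assumes $\mathcal G$. Each statement about a packet $t$ at level $k$ is deduced from statements about packets in $[t,t+3W_k]$, in a bounded number of steps per level. The conclusions for packets in $[0,2^M]$ therefore involve only packets in $[0,2^M+O(W_L)]\subset J$. We leave this restriction on the range implicit.

**Lemma 4.** *Let $O=\mathrm{Gate}_q(A;(C_i,d_i)_i)$.*

- **(a)** *If $t\in A$, $A$ misses $(t,t+s+\delta]$, and each $C_i$ misses $(t,t+d_i+\delta]$, then $t\in O$.*
- **(b)** *If $t\in O$, then $t\in A$, $t$ is punctual at $O$, and no $C_i$ has an isolated packet in $(t,t+d_i-\delta]$.*
- **(c)** *If $t\in O$, then $O$ misses $(t,t+s-\delta]$. In particular, packets of $O$ are isolated, both at its own level and at the next.*

*Proof.* We use induction along the acyclic graph. Packets are punctual at samplers by (G1), so we may assume that they are punctual at every input of the gate.

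First consider one line. By (T2) and (2), any packet that advances along it first reaches each node at most $\delta/4$ late. Suppose $t$ is isolated in the input. Fresher packets on this line are generated after $t+\delta$ and are never early. Hence each node of the line accepts $t$ and holds it for at least $3\delta/4$. By (T3), $t$ is offered to the hub, at most $\delta/4$ later than the age prescribed in (3).

(a) The packet $t$ is isolated in a carrier, so it is offered to the hub by $t+a+\delta/4$. By the hypotheses and (3), no input offers a fresher packet before $t+a+s+\delta$. The hub therefore accepts $t$ and holds it for at least $s+3\delta/4>(1+\eta)s$. By (T3), $t$ reaches $O$, and it does so before any fresher packet.

(b) Let $x\ge t+a$ be the time at which the hub accepts $t$. By (T1), no fresher packet is offered to the hub before $x+s$. By (G2), the guard has an isolated packet in $(t,t+W/10]$, and this packet is offered by $t+W/10+a+s+2\delta$. Thus
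$$x\le t+a+W/10+2\delta<t+a+W/4 .$$
Since $s-d_i\ge W/4$, only a carrier line can offer $t$ this early. So $t\in A$, and punctuality follows from (T2). An isolated packet of $C_i$ in $(t,t+d_i-\delta]$ would be offered by $t+a+s-3\delta/4<x+s$, which is impossible.

(c) By the proof of (b), a packet $t'\in O\cap(t,t+s-\delta]$ would be accepted by the hub by $t'+a+\delta/4<x+s$. This is again impossible. ∎

For $k\ge1$ and $z\in Z_k^0\cup Z_k^1$, let the *child* $z^\tau$ be the first packet of $Z_{k-1}^\tau$ generated after $z$.

**Lemma 5.** *At every level:*

1. *Distinct packets of $Z_k^\sigma$ are more than $W-\delta$ apart. Distinct packets of $Z_k^0\cup Z_k^1$ are more than $W/5$ apart.*
2. *Every interval of length $W_{k+1}/10$ meets $Z_k^\sigma$.*
3. *For $k\ge1$, the children of $z$ satisfy $9\delta<z^\tau-z\le W/10$.*

*Proof.* By Lemma 4(b), $Z_k^\sigma\subseteq X_k^\sigma\subseteq\Pi_k^\sigma$. For part 1, apply Lemma 4(c) to $X_k^\sigma$, and Lemma 4(b) to the inhibitor $X_k^{1-\sigma}$. For part 2, the packet supplied by (G4) passes both gates by Lemma 4(a). In part 3, the lower bound is Lemma 4(b), and the upper bound is part 2 at level $k-1$. ∎

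**Lemma 6.** *For $k\ge1$ and $z\in Z_k^\sigma$,*
$$\omega_k^\sigma(z)=f_k\big(\omega_{k-1}^0(z^0),\ \omega_{k-1}^1(z^1)\big).\tag{5}$$

*Proof.* In stages 3 to 5, all carriers and outputs associated with $\sigma$ are subsets of $Z_k^\sigma$. Since $W-\delta>W/2+\delta$, the spacing condition on $A$ in Lemma 4(a) holds automatically in these stages. In particular, a stage-5 gate outputs the union of its carriers. It suffices to show that a reader has $z\in\bigcup_jO_j$ exactly when its literal is true.

Put $\rho=z^\tau-z$. Let $\rho_U$ be the distance from $z$ to the next packet of $U$, possibly infinite. As $U\subseteq Z_{k-1}^\tau$, we have $\rho_U\ge\rho>9\delta$. We claim that
$$\rho_U\le(j-1)\delta\ \Longrightarrow\ z\in P_j\ \Longrightarrow\ \rho_U\le(j+2)\delta .\tag{6}$$
If $\rho_U\le(j-1)\delta$, then for every $b\in(z,z+3\delta]$ the set $U$ has an isolated packet in $(b,b+(j-1)\delta]$. By Lemma 4(b), every $B_{j,m}$ misses $(z,z+3\delta]$. Lemma 4(a) gives $z\in P_j$.

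Now suppose $z\in P_j$, and take $b\in Q_{k,m}\cap(z,z+\delta]$ as in (G3). Lemma 4(b),(c) give $b\notin B_{j,m}$. By Lemma 4(a), $U$ must meet $(b,b+(j+1)\delta]$. This proves (6).

Write $R=R_{k-1,i}^\tau$ and $j^\star=\lceil\rho/\delta\rceil+1$, which is an allowed index by Lemma 5. If $z^\tau\notin R$, then $R$ misses $(z,z+\rho+10\delta]$, by Lemma 5 at level $k-1$. There are four cases.

- *Positive literal, $z^\tau\in R$.* Here $\rho_U=\rho$, so $z\in P_{j^\star}$. Since $(j^\star-2)\delta<\rho$, Lemma 4(a) gives $z\in O_{j^\star}$.
- *Positive literal, $z^\tau\notin R$.* If $z\in P_j$, then $(j+2)\delta\ge\rho_U>\rho+10\delta$. Thus $\rho<(j-4)\delta$, and Lemma 4(b) gives $z\notin O_j$.
- *Negative literal, $z^\tau\notin R$.* Here $\rho_U=\rho$, so $z\in P_{j^\star}$. Since $(j^\star+4)\delta<\rho+6\delta$, Lemma 4(a) gives $z\in O_{j^\star}$.
- *Negative literal, $z^\tau\in R$.* If $z\in P_j$, then $\rho\le(j+2)\delta$, and Lemma 4(b) gives $z\notin O_j$. ∎

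### E. Proof of Theorem 3

On $\mathcal G$, iterating (5) expresses the word of every $z\in Z_L^0\cap[0,2^M]$ as the root word for some labelling of the leaves. If the program is rejecting, no such $z$ belongs to $y$. Since $y$ accepts only packets of $Z_L^0$ in this range, part 1 follows.

For part 2, we must show that the leaf bits are independent. Let $\mathcal F$ be generated by the generation times and by all service times except those inside the gates (4) and on the edges to the samplers $\Xi_i^\sigma$. None of the excluded edges is upstream of any $Z_k^\sigma$, so these sets are $\mathcal F$-measurable.

Let $\mathcal K\in\mathcal F$ be the event that $\Pr[\mathcal G\mid\mathcal F]\ge0.99$ and that $\Pi_k^0\cap\Pi_k^1\cap[0,H]=\varnothing$ for every $k$. A packet followed by a gap $g\sim\mathrm{Exp}(1)$ enters both samplers with probability at most $\mathbf E[g^2]/W_k^2=2/W_k^2$. By Markov's inequality,
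$$\Pr[\mathcal K^c]\le100\cdot2^{-M}+2(L+1)\frac{H}{W_0^2}=100\cdot2^{-M}+\frac{2(L+1)}{M^3}\le0.1 .$$

Condition on an outcome of $\mathcal F$ in $\mathcal K$. The gap bound in (G1) and the conclusions of Lemma 5 are $\mathcal F$-measurable consequences of $\mathcal G$, so they hold. Let $z\in(0,H/10]$ be the first packet of $Z_L^0$ after time 0, and form its tree of descendants.

The descendants of a level-$k$ packet $t$ lie in $[t,t+W_k/9]$. Distinct level-$k$ packets are more than $W_k/5$ apart, so they have no common descendant. Siblings are distinct by the definition of $\mathcal K$. By induction from the root, the tree vertices at each height are distinct packets.

Since $f_1$ ignores its second argument, only the first children of the level-1 vertices matter. These leaves are more than $W_1/5-W_1/10>6W_0$ apart. For such a leaf $t$, let $\xi_i(t)$ indicate that $R_{0,i}^0$ accepts $t$ by time $t+6W_0$. On $\mathcal G$, punctuality shows that this is bit $i$ of the word of $t$.

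By locality, $\xi_i(t)$ depends only on $\mathcal F$ and on the service times of packets in $[t,t+6W_0]$ on the excluded edges of this one gate and its sampler. Therefore the variables $\xi_i(t)$ are conditionally independent.

To bound their means, consider two events:

- $\Xi_i^0$ misses $(t,t+W_0/4+\delta_0]$;
- $\Xi_i^0$ meets $(t,t+W_0/4-\delta_0]$ and misses the next interval of length $\delta_0$.

By (1), their conditional probabilities tend to $e^{-3/4}$ and $1-e^{-3/4}$ as $M$ grows, so both exceed $0.4$. On $\mathcal G$, Lemma 4 shows that the first event forces $\xi_i(t)=1$ and the second forces $\xi_i(t)=0$. Each value thus has conditional probability at least $0.39$.

It follows that, with conditional probability at least $p$, the program outputs 1 on the bits $\xi_i(t)$. If it does and $\mathcal G$ holds, then $y$ accepts $z$ by time $z+11W_L<H$. Hence $\Pr[\Delta_y(H)<H]\ge0.9p-2^{-M}$. ∎

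### F. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Deciding the truth of a quantified Boolean formula $\Phi$ is PSPACE-complete [15]. Apply Lemma 1, and then Theorem 3 with $M=M_0wL^2$. Put $r=50H$ and $D=rH$. Add an $\mathrm{Exp}(1/D)$ edge from $\theta$ to $y$, and a timer of length $D$ from $y$ to a new node $v$. The offers that the original network makes to $y$ are unchanged.

Suppose $\Phi$ is false. Since $3D\le2^M$, the original network offers $y$ no packet generated in $(0,3D]$ by time $3D$, except with probability $2^{-M}$. By (1) and (G1), with probability at least $0.08$ the new edge delivers a packet generated in $(0,D]$, each within time $h$ of its generation, and none generated in $(D,3D]$. Here we used $(1-e^{-1})e^{-2}>0.085$.

When both events occur, $y$ holds one packet from $(0,D]$ throughout $[D+h,3D]$. This packet is regular for the new timer except with probability $2^{-M}$, and then it reaches $v$ by time $3D$. Thus $\Pr[\Delta_v<3D]\ge0.06$, and Lemma 2 gives
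$$\mathbf E[\Delta_v]\le50D=r^2 .$$

Suppose $\Phi$ is true. Call a block $(iH,(i+1)H]$ *active* if $\Delta_y((i+1)H)<H$. The new edge can only lower the age at $y$. By Theorem 3 and Lemma 2, blocks are therefore active independently, each with probability at least $1/2$. During an active block, $y$ accepts a packet.

Let $T=2^{r-2}H$. If $\Delta_v(T)<T$, then by (T1) there is an open interval of length $D$ in $[0,T]$ during which $y$ accepts nothing. It contains $r-1$ consecutive blocks, all inactive. Hence
$$\Pr[\Delta_v<T]\le2^{r-2}\,2^{-(r-1)}=\tfrac12,\qquad\text{so}\qquad\mathbf E[\Delta_v]\ge T/2\ge2^r .$$

Finally, $N$ is polynomial in $|\Phi|$, while $r\ge2^L\ge2^{|\Phi|}$. An estimate within a factor $2^{r/4}$ separates the two cases, which gives the second assertion. ∎

*Proof of Theorem 2.* Take a CNF formula with at most $w$ variables and at most $w$ clauses. Let $f_1$ evaluate the clauses, let $f_2$ take the OR of their negations, and let $f_3$ negate the result. This program is rejecting if the formula is unsatisfiable, and $4^{-w}$-accepting otherwise.

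Apply Theorem 3 with $L=3$ and $M=9M_0w$. All parameters are ratios of integers bounded by $M^{O(1)}$, and $M\le|V|\le M^{O(1)}$. In the unsatisfiable case, $\mathbf E[\Delta_y]\ge2^{M-1}$. In the satisfiable case, Lemma 2 gives
$$\mathbf E[\Delta_y]\le2\cdot4^wM^{19}\le2^{M/2}.$$
This gap proves the theorem. ∎

## III. Examples

### A. Deterministic and other bounded-below laws

A variable $S\ge1$ is admissible whenever $\Pr[S\le1+\eta]\ge\beta\eta$ for some $\beta>0$ and all $\eta\le1/2$. Indeed, it suffices to choose $c$ with $2^{1-c}\le\beta$. This covers deterministic service, the uniform law on $[1,b]$, Pareto laws, and a geometric number of transmission slots.

### B. Almost memoryless links

Fix $\varepsilon>0$ and let $S=1+\mathrm{Exp}(\varepsilon)$, which is admissible. The law of $dS$ is that of an $\mathrm{Exp}(\varepsilon/d)$ variable conditioned to exceed $d$. Its total variation distance from that exponential law is $1-e^{-\varepsilon}<\varepsilon$. Theorems 1 and 2 thus hold for networks in which every link is within distance $\varepsilon$ of the model of [7].

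### C. Links with bounded hazard rate

Some assumption beyond the presence of memory is necessary. Suppose the hazard rate of each edge $e$ stays in $[\mu_e,\kappa\mu_e]$. Generate its completions from a Poisson clock of rate $\kappa\mu_e$ with uniform marks in $[0,1]$. A ring completes the current service if its mark is at most the current hazard rate divided by $\kappa\mu_e$.

Packets then move only at rings. Every ring with mark at most $1/\kappa$ leaves the head of $e$ at least as fresh as its tail. By induction over the rings, the ages lie between those of the memoryless networks with rates $\kappa\mu_e$ and $\mu_e$. The formula of [7] therefore gives the average age within a factor $\kappa$.

## IV. Applications and Computational Aspects

### A. Limits of Monte Carlo simulation

In a memoryless network, the sampler of [7] and the second-moment bound of Lemma 2 estimate the average age to relative error $\alpha$, with probability $3/4$, using $O(\alpha^{-2})$ runs of Dijkstra's algorithm. The number of runs does not depend on the rates.

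**Corollary 1.** *Fix an admissible $S$. Unless BPP = PSPACE, no randomized polynomial-time algorithm samples $\Delta_v$ in every acyclic $S$-network, even up to rounding by a factor 2 and an error of $1/10$ in total variation.*

*Proof.* In the first case of Theorem 1, Markov's inequality gives $\Pr[\Delta_v<4r^2]\ge3/4$. In the second, Lemma 2 gives $\Pr[\Delta_v<16r^2]\le16r^2/2^r\le1/16$. Comparing one approximate sample with $8r^2$ decides between the cases with error probability at most $0.35$. ∎

Under the same assumption, this rules out a shortest-path representation on any auxiliary graph that can be built in polynomial time, with any jointly distributed edge lengths that can be sampled in polynomial time.

### B. Polynomial space suffices

**Proposition 1.** *If $S=1$, or $S=1+\mathrm{Exp}(\varepsilon)$ with $\varepsilon>0$ rational, the distinguishing problem of Theorem 1 is in PSPACE. It is therefore PSPACE-complete.*

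*Proof.* Put $T=4r^2$. As above, $\Pr[\Delta_v<T]$ is at least $3/4$ in one case and at most $1/16$ in the other. By locality, it equals the probability that $v$ receives a packet when the network runs on $[0,T]$ from the empty state. We simulate this run, storing one timestamp per node and one completion time per edge.

It remains to bound the precision. With probability at least $0.99$, fewer than $100T$ packets are generated. Every event time is a generation time plus that packet's service times along a simple path. For the first $100T$ packets there are $2^{O(N)}$ such sums, each with $2^{O(N)}$ terms.

The difference between two sums, or between a sum and $T$, is either a rational constant or contains an independent exponential variable with coefficient $\pm1$. In the latter case its density is at most $2^{O(N)}$. So, if $b$ is a sufficiently large multiple of $N$, all nonconstant differences exceed $2^{-b}$ in absolute value with probability at least $0.99$.

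Keep the constants exact, and sample each exponential variable to absolute accuracy $2^{-2b}$. This takes polynomially many random bits per variable, with a total failure probability below $0.01$. Outside the exceptional events, every comparison, including every tie, agrees with the exact run.

We obtain a bounded-error probabilistic algorithm using polynomial space. Probabilistic space $s$ is contained in deterministic space $O(s^2)$ [16], which completes the proof. ∎

## V. Conclusion

The efficient description of the age in preemptive memoryless networks does not survive an arbitrarily small fixed relative shift in some of the service times, unless BPP = PSPACE. With deterministic or shifted exponential links alongside exponential ones, an acyclic network of unit buffers can decide quantified Boolean formulas through its average age. These are worst-case results, and they leave room for formulas on special topologies.

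Two cases remain open. Our construction uses exponential links as independent samplers, so it does not cover networks in which every link is deterministic. It also uses a positive minimum service time, so it does not cover Erlang service of fixed order. The Erlang hazard rate vanishes only at zero, which places it between the hard laws of Theorem 1 and the laws of Section III-C.

## Appendix A: Proof of Lemma 1

We may use polynomial-size circuits in place of the maps $f_k$. Indeed, one layer can copy both arguments, and further layers that read only their first argument can evaluate a circuit of OR and NOT gates. Copying layers also ensure that $f_1$ ignores its second argument and that $L\ge|\Phi|$.

Let $\Phi$ be in prenex form with $n$ variables. For $x\in\{0,1\}^j$, let $\varphi_j(x)$ be its truth value when the first $j$ variables are fixed to $x$. A *$j$-record* is either a blank or a pair $(x,\varphi_j(x))$.

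First suppose that each leaf receives an independent uniform $x\in\{0,1\}^n$ and computes $(x,\varphi_n(x))$. We pass from $j$-records to $(j-1)$-records, maintaining that a record is blank with probability at most $1/8$, and that otherwise its string is uniform. This takes two steps.

1. If two records are $(x0,b)$ and $(x1,b')$, in that order, output $(x,b\vee b')$ or $(x,b\wedge b')$, according to the $j$-th quantifier. Otherwise output a blank. The result is nonblank with probability at least $(7/8)^2\,2^{-j-1}\ge2^{-n-2}$, and its string is then uniform.
2. For $n+4$ rounds, keep the first nonblank record of each pair, if there is one. This preserves uniformity and reduces the blank probability to at most $(1-2^{-n-2})^{2^{n+4}}\le e^{-4}<1/8$.

After $L'=n(n+5)$ rounds we have a $0$-record. Output 1 if it is nonblank and its value is true. Nonblank records are correct for every choice of the leaves. Hence the output is always 0 if $\Phi$ is false, and it is 1 with probability at least $7/8$ if $\Phi$ is true.

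To allow biased leaf bits, replace each uniform bit by the XOR of $L'+n+3$ independent bits with means in $[1/4,3/4]$. Each XOR is within $2^{-L'-n-4}$ of uniform in total variation. There are $n2^{L'}$ of them, so the acceptance probability changes by at most $n2^{-n-4}<1/8$. ∎

## Appendix B: Proof of Lemma 3

For each requirement concerning all intervals of length $\ell$, it suffices to check a grid of intervals of length $\ell/2$. There are $2^MM^{O(1)}$ grid intervals in total.

A fixed interval of length $h/2$ contains no generation time with probability $e^{-M^2/2}$. The expected number of pairs consisting of a packet in $J$ and a timer for which it is irregular is at most $2^MM^{O(1)}e^{-M^2}$. This handles (G1).

Now condition on generation times satisfying the gap bound, and use (1).

For (G2), consider a block of length $2\delta$. With probability bounded below by an absolute constant, the guard meets its first half and misses its second half. The last guard packet in the block is then isolated. An interval of length $W/20$ contains $\Omega(M^3)$ disjoint blocks, so it fails with probability $e^{-\Omega(M^3)}$.

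For (G3), fix an interval of length $\delta/2$. Each $Q_{k,m}$ meets it and misses the next $2W$ time units with probability $\Omega(M^{-3})$. Its last packet in the interval is then as required. All $M^5$ samplers fail with probability $e^{-\Omega(M^2)}$.

For (G4), consider a block of length $3W$. With probability bounded below by an absolute constant, $\Pi_k^\sigma$ meets its first third and misses the rest, while $\Pi_k^{1-\sigma}$ misses the whole block. Let $t$ be the last packet of $\Pi_k^\sigma$ in the block. The samplers $\Pi_{k-1}^0,\Pi_{k-1}^1$ miss $(t,t+11\delta]$ with conditional probability at least $e^{-24/M}$. The combined event depends only on packets in the block. An interval of length $W_{k+1}/20$ contains $\Omega(M^2)$ disjoint blocks, so it fails with probability $e^{-\Omega(M^2)}$.

The union bound gives $\Pr[\mathcal G^c]\le2^MM^{O(1)}e^{-\Omega(M^2)}\le2^{-M}$. ∎
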